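# Sharp inertial conditions for a self-adaptive algorithm for monotone split variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le recently proved that a self-adaptive inertial algorithm converges strongly to the minimum-norm solution of any solvable split variational inequality with monotone Lipschitz operators in Hilbert spaces. The inertial coefficient is at most $\tau_k$, and the inertial term is truncated at a length $\eta_k=o(\alpha_k)$, where $\alpha_k$ is the anchoring parameter. We determine how much truncation this algorithm needs. None is needed if $\limsup\tau_k$ is below an explicit threshold $\theta^*\in(0,1)$, even when the coefficients oscillate. If $\limsup\tau_k<1$, then $\eta_k=o(\sqrt{\alpha_k})$ suffices. For slowly varying $\alpha_k$ and any bounded $\tau_k$, it suffices that $\eta_k(\eta_k+(\tau_k-1)_+)=o(\alpha_k)$. For regular parameter sequences, including power laws, with $\lim\tau_k>\theta^*$, this last condition is also necessary for convergence to the minimum-norm solution on all problems. The counterexamples have dimension at most three.

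*Key words and phrases:* split variational inequality; inertial method; minimum-norm solution; necessary and sufficient condition.

*2020 Mathematics Subject Classification:* 47J25; 47H05; 49J40; 90C33.

## 1. Introduction

For $j=0,1$, let $C_j$ be a nonempty closed convex subset of a real Hilbert space $H_j$, and let $B_j:H_j\to H_j$. Write
$$\mathbf S(C_j,B_j)=\{x\in C_j\mid \langle B_jx,y-x\rangle\ge0\ \ \forall y\in C_j\}$$
for the solution set of the associated variational inequality. Given a bounded linear operator $F:H_0\to H_1$, the split variational inequality problem (SVIP) of Censor, Gibali and Reich [6] asks for a point of
$$\Gamma=\{x\in\mathbf S(C_0,B_0)\mid Fx\in\mathbf S(C_1,B_1)\}.\tag{1.1}$$

The method of [6] converges weakly for co-coercive operators. Izuchukwu, Mebawondu and Mewomo [7] obtained strong convergence for monotone Lipschitz operators. Later work treats pseudomonotone operators, non-Lipschitz operators and multiple output sets [1,10,11].

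Our starting point is the algorithm of Le [8], which needs neither the Lipschitz constants nor $\|F\|$. It applies a correction step to the point
$$w^k=(1-\alpha_k)x^k+\theta_k(x^k-x^{k-1}),\qquad \theta_k=\min\Big\{\tau_k,\frac{\eta_k}{\|x^k-x^{k-1}\|}\Big\}.\tag{1.2}$$
The main result [8, Theorem 3.2] gives strong convergence to the minimum-norm point of $\Gamma$ for monotone Lipschitz operators, provided that
$$\eta_k/\alpha_k\to0.\tag{1.3}$$

Anchoring and inertia were already combined by Maingé [9], and (1.3) has become the usual hypothesis for such methods; see, for example, [1,10,11]. It allows the inertial term to be treated as an arbitrary small error, without using its direction.

More is known about weak convergence of methods without an anchor. For the inertial proximal method with $\sup\theta_k<1$, Alvarez and Attouch [2] used the quadratic condition $\sum\theta_k\|x^k-x^{k-1}\|^2<\infty$. They showed that it holds automatically if $\theta_k$ is nondecreasing and $\sup\theta_k<1/3$. For constant inertia $\theta$ and relaxation parameter $\kappa\in(0,2)$, the corresponding sufficient condition is
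$$\theta(1+\theta)<(2/\kappa-1)(1-\theta)^2;\tag{1.4}$$
see Attouch and Cabot [3]. For a single variational inequality, Shehu, Li and Dong [13] proved strong convergence without truncation, again for nondecreasing coefficients bounded by a constant below $1/3$. The coefficients produced by (1.2), however, need not be monotone.

We keep the algorithm of [8] and its assumptions on the problem, and we determine what can replace (1.3). Let $\theta^*\in(0,1)$ give equality in (1.4), where $\kappa$ is the upper limit of the effective relaxation parameter defined in (3.1). Our contributions are as follows.

1. If $\limsup\tau_k<\theta^*$, condition (1.3) can be deleted. No monotonicity or slow variation of $\theta_k$ or $\alpha_k$ is required.
2. If $\limsup\tau_k<1$, it can be replaced by $\eta_k^2/\alpha_k\to0$.
3. If $\alpha_{k+1}/\alpha_k=1+O(\sqrt{\alpha_k})$, it can be replaced, for every bounded $\{\tau_k\}$, by
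$$\frac{\eta_k\big(\eta_k+(\tau_k-1)_+\big)}{\alpha_k}\to0.\tag{1.5}$$
This covers the choice $\tau_k=k/(k+1)$ of [8].
4. For regular parameter sequences (Assumption 3.2), the algorithm converges to the minimum-norm solution for all problems and all starting points **if and only if** $\lim\tau_k\le\theta^*$ or (1.5) holds.

For example, with $\eta_k=k^{-q}$ and the other default parameters of [8], the exact range is $q>1/2$, whereas (1.3) requires $q>1$. The value $\theta^*$ comes from the weak convergence theory just described. To our knowledge, statements 1–4 are new.

Section 2 collects the tools we need. Section 3 contains the convergence theorem and its converse. Section 4 applies the theorem to traffic networks, and Section 5 works out the admissible ranges for concrete parameters.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $P_C$ for the metric projection, $N_C$ for the normal cone, and $t_+=\max\{t,0\}$. In estimates, $C$ and $c$ without subscripts denote positive constants that do not depend on $k$ and may change from line to line.

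**Lemma 2.1** (see [5]). *Let $C_0$ be a nonempty closed convex subset of a Hilbert space $H$, and let $B:H\to H$ be monotone and Lipschitz continuous. Then $B+N_{C_0}$ is maximally monotone. Its zero set is the closed convex set $\mathbf S(C_0,B)$. If $y^k\rightharpoonup y$, $v^k\in(B+N_{C_0})y^k$ and $v^k\to0$, then $y\in\mathbf S(C_0,B)$.*

**Lemma 2.2** (see [14]). *Let $t_k\in[0,1]$ with $\sum t_k=\infty$, and let $\varepsilon_k\to0$. If a real sequence satisfies $V_{k+1}\le(1-t_k)V_k+t_k\varepsilon_k$ for all large $k$, then $\limsup V_k\le0$.*

This is the usual statement for nonnegative sequences, applied to $(V_k)_+$. The next fact is a standard consequence of Brouwer's fixed point theorem and the Schwarz lemma.

**Lemma 2.3.** *Suppose that a Möbius transformation $\Phi$ maps a closed disc $\mathbb D\subset\mathbb C$ into its interior. Then $\Phi$ has a fixed point $q_*$ in the interior of $\mathbb D$ with $|\Phi'(q_*)|<1$, and the iterates of $\Phi$ converge to $q_*$ uniformly on $\mathbb D$.*

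**Definition 2.1.** A positive null sequence $\{\alpha_k\}$ is *slowly varying* if $\alpha_{k+1}/\alpha_k=1+O(\sqrt{\alpha_k})$.

Examples are $(k+1)^{-p}$ with $0<p\le1$, and the two-phase sequence of [8, Proposition 3.1]. In both cases the ratio is $1+O(1/k)$.

**Definition 2.2.** For $\kappa\in(0,2)$, let $\theta^*(\kappa)$ be the unique $\theta\in(0,1)$ with
$$\frac{\theta(1+\theta)}{(1-\theta)^2}=\frac2\kappa-1.$$

Explicitly, $\theta^*(\kappa)=2\nu/(2\nu+1+\sqrt{8\nu+1})$, where $\nu=2/\kappa-1$. The function $\theta^*$ is continuous and decreasing, and $\theta^*(1)=1/3$.

## 3. Main Results

Throughout this section, $B_j$ is monotone and $L_j$-Lipschitz continuous for $j=0,1$, and $\Gamma\ne\emptyset$. We call such an SVIP *admissible*. Put $F_0=I$ and $F_1=F$. By Lemma 2.1, $\Gamma$ is closed and convex. Its minimum-norm point $u^*=P_\Gamma(0)$ satisfies $\langle u^*,u-u^*\rangle\ge0$ for all $u\in\Gamma$.

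### 3.1. The Algorithm

**Assumption 3.1.** For $j=0,1$, the parameters satisfy the following conditions.

- **(A1)** $\alpha_k\in(0,1)$, $\alpha_k\to0$ and $\sum\alpha_k=\infty$.
- **(A2)** $\eta_k\in(0,\infty]$, and $\{\tau_k\}\subset[0,\infty)$ is bounded.
- **(A3)** The numbers $a_{j,k}>0$ converge to a limit in $(0,1)$, and the numbers $\rho_{j,k}\ge0$ are summable.
- **(A4)** $\xi_j>0$ and $\xi_0+\xi_1=1$. The numbers $b_{j,k},c_{j,k},\phi_k$ lie in a compact subset of $(0,\infty)$, and
$$\kappa_k:=\phi_k\sum_{j=0}^1\xi_jb_{j,k}c_{j,k}\quad\text{satisfies}\quad\limsup_{k\to\infty}\kappa_k<2.\tag{3.1}$$

We write $\sigma_k=(\tau_k-1)_+$.

**Algorithm 3.1** (Le [8]).

**Initialization.** Choose $x^0,x^1\in H_0$ and $\lambda_{0,1}=\lambda_{1,1}=\lambda_1>0$. For $k=1,2,\dots$, perform the following steps.

**Step 1.** Compute $\theta_k$ and $w^k$ by (1.2), with $\theta_k=\tau_k$ if $x^k=x^{k-1}$.

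**Step 2.** For $j=0,1$, set
$$y_j^k=P_{C_j}(F_jw^k-\lambda_{j,k}B_jF_jw^k),\qquad
\lambda_{j,k+1}=\min\Big\{\frac{a_{j,k}\|F_jw^k-y_j^k\|}{\|B_jF_jw^k-B_jy_j^k\|},\ \lambda_{j,k}+\rho_{j,k}\Big\}.$$
The quotient is read as $+\infty$ if its denominator vanishes.

**Step 3.** For $j=0,1$, set
$$v_j^k=F_jw^k-y_j^k-\lambda_{j,k}(B_jF_jw^k-B_jy_j^k),\qquad
d_j^k=b_{j,k}\frac{\langle F_jw^k-y_j^k,v_j^k\rangle}{\|v_j^k\|^2}\,v_j^k,$$
with $d_j^k=0$ if $v_j^k=0$.

**Step 4.** For $j=0,1$, set
$$g_j^k=c_{j,k}\frac{\|d_j^k\|^2}{\|F_j^*d_j^k\|^2}\,F_j^*d_j^k,$$
with $g_j^k=0$ if $F_j^*d_j^k=0$.

**Step 5.** Set $g^k=\phi_k(\xi_0g_0^k+\xi_1g_1^k)$ and $x^{k+1}=w^k-g^k$.

**Remark 3.1.** Our $a_{j,k},b_{j,k},c_{j,k}$ are the quantities written with a tilde in [8], and $d_j^k$ is $F_jw^k-u_j^k$ there. The hypotheses of [8] imply Assumption 3.1, and (3.1) replaces the separate upper bounds imposed there on $b_{j,k}$, $c_{j,k}$ and $\phi_k$. The choice $\eta_k=\infty$ means that $\theta_k=\tau_k$, without truncation.

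### 3.2. Convergence Analysis

The first lemma refines the estimates in [8, Lemmas 3.1 and 3.3]. It contains everything the convergence proof uses about Steps 2–5.

**Lemma 3.1.** *Under Assumption 3.1, the following hold.*

(i) *For all large $k$ and all $u\in\Gamma$, we have $\|g^k\|^2\le\kappa_k\langle g^k,w^k-u\rangle$.*

(ii) *If $w^k\rightharpoonup\widehat x$ and $g^k\to0$ along a subsequence, then $\widehat x\in\Gamma$.*

*Proof.* We have $\lambda_{j,k}\ge\min\{\lambda_1,\inf_i a_{j,i}/L_j\}>0$ and $\lambda_{j,k+1}\le\lambda_{j,k}+\rho_{j,k}$. Hence $\lambda_{j,k}$ has a positive limit. By Step 2 and (A3), there is $q<1$ such that, for large $k$,
$$\lambda_{j,k}\|B_jF_jw^k-B_jy_j^k\|\le q\|F_jw^k-y_j^k\|.$$
Consequently,
$$\langle F_jw^k-y_j^k,v_j^k\rangle\ge(1-q)\|F_jw^k-y_j^k\|^2,\qquad \|v_j^k\|\le(1+q)\|F_jw^k-y_j^k\|.$$
Thus $d_j^k$ is a nonnegative multiple of $v_j^k$, and
$$\|v_j^k\|+\|F_jw^k-y_j^k\|\le C\|d_j^k\|.\tag{3.2}$$

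The definition of $y_j^k$ gives $v_j^k/\lambda_{j,k}\in(B_j+N_{C_j})y_j^k$. By monotonicity, $\langle v_j^k,y_j^k-F_ju\rangle\ge0$. Therefore
$$\langle F_j^*d_j^k,w^k-u\rangle\ge\langle d_j^k,F_jw^k-y_j^k\rangle=\|d_j^k\|^2/b_{j,k}.$$
In particular, $F_j^*d_j^k=0$ only if $d_j^k=0$. Step 4 now yields
$$\langle g_j^k,w^k-u\rangle\ge\frac{\|g_j^k\|^2}{b_{j,k}c_{j,k}},\qquad c_{j,k}\|d_j^k\|\le\|F_j\|\,\|g_j^k\|.\tag{3.3}$$
By the Cauchy–Schwarz inequality,
$$\|g^k\|^2\le\kappa_k\,\phi_k\sum_{j=0}^1\xi_j\frac{\|g_j^k\|^2}{b_{j,k}c_{j,k}}\le\kappa_k\langle g^k,w^k-u\rangle.\tag{3.4}$$
This proves (i).

Along the subsequence in (ii), the right side of (3.4) tends to zero, so $g_j^k\to0$ for both $j$. By (3.2) and (3.3), $v_j^k\to0$ and $y_j^k\rightharpoonup F_j\widehat x$. Lemma 2.1 gives $\widehat x\in\Gamma$. ∎

From now on we use the notation
$$\Delta^k=x^k-x^{k-1},\qquad e^k=\theta_k\Delta^k,\qquad f^k=\Delta^{k+1}-e^k=-\alpha_kx^k-g^k,$$
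$$s_k=\|x^k-u^*\|^2,\qquad D_k=s_k-s_{k-1}.$$
Note that $\|e^k\|\le\eta_k$ and $D_k=2\langle\Delta^k,x^k-u^*\rangle-\|\Delta^k\|^2$. The change in squared distance caused by the inertial term is
$$M_k:=\|x^k+e^k-u^*\|^2-s_k=\theta_kD_k+\theta_k(1+\theta_k)\|\Delta^k\|^2.\tag{3.5}$$
In Lemmas 3.2–3.5, Assumption 3.1 is in force, and $\nu>0$ is any number with $2/\kappa_k-1\ge\nu$ for all large $k$.

The next estimate does not presuppose that the iterates are bounded. Its subsequence argument is in the spirit of [12].

**Lemma 3.2.** *There are $\varepsilon_k\ge0$ with $\varepsilon_k\to0$ such that, for all large $k$,*
$$D_{k+1}\le M_k-\nu\|f^k\|^2-\alpha_k(s_k-\varepsilon_k)+\alpha_k^{3/4}\big(\|e^k\|^2+\|f^k\|^2\big).\tag{3.6}$$
*In particular, if $\eta_k^2=o(\alpha_k)$, then*
$$D_{k+1}\le M_k-\tfrac\nu2\|f^k\|^2-\alpha_ks_k+o(\alpha_k).\tag{3.7}$$

*Proof.* Lemma 3.1(i) gives $s_{k+1}\le\|w^k-u^*\|^2-\nu\|g^k\|^2$. Substitute $w^k=x^k+e^k-\alpha_kx^k$, and use $\|g^k\|^2\ge\|f^k\|^2+2\alpha_k\langle f^k,x^k\rangle$. We obtain
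$$D_{k+1}\le M_k-\nu\|f^k\|^2+\alpha_k\big[-2s_k-2\langle u^*,x^k-u^*\rangle-2\langle x^k,e^k+\nu f^k\rangle+\alpha_k\|x^k\|^2\big].$$
By Young's inequality, (3.6) holds with $\varepsilon_k=(R_k)_+$, where
$$R_k=-s_k-2\langle u^*,x^k-u^*\rangle+(3+2\nu^2)\alpha_k^{1/4}\|x^k\|^2-\tfrac12\alpha_k^{-1/4}\big(\|e^k\|^2+\|f^k\|^2\big).$$

Suppose that $R_k\ge\varepsilon>0$ along a subsequence. Since $\|x^k\|^2\le2s_k+2\|u^*\|^2$ and $\alpha_k\to0$, the numbers $s_k$ are bounded along it. It follows that $e^k\to0$ and $f^k\to0$ along it, and hence that $w^k-x^k\to0$ and $g^k\to0$.

Pass to a further subsequence with $x^k\rightharpoonup\widehat x$. Lemma 3.1(ii) gives $\widehat x\in\Gamma$. Along this subsequence,
$$\limsup R_k\le-2\langle u^*,\widehat x-u^*\rangle\le0,$$
a contradiction. Thus $\varepsilon_k\to0$. Estimate (3.7) follows from (3.6) and $\|e^k\|\le\eta_k$. ∎

Suppose that $\theta_k\le\tau<1$ for all large $k$. For such $k$, we use the weights of Attouch and Cabot [3]:
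$$h_k=\sum_{i\ge k}\theta_k\theta_{k+1}\cdots\theta_i,\qquad p_k=1+h_{k+1}.$$
They satisfy $1\le p_k\le1/(1-\tau)$ and $h_k=\theta_kp_k$. By (3.5),
$$(s_{k+1}+h_{k+1}D_{k+1})-(s_k+h_kD_k)=p_k\big[D_{k+1}-M_k+\theta_k(1+\theta_k)\|\Delta^k\|^2\big].\tag{3.8}$$

**Lemma 3.3.** *Let $\tau\in(0,1)$, let $\theta_k\le\tau$ for all large $k$, and put $\nu_0=\tau(1+\tau)/(1-\tau)^2$. Suppose that either $\nu>\nu_0$, or $\nu=\nu_0$ and $\{\alpha_k\}$ is slowly varying. Then $s_k\to0$.*

*Proof.* All estimates below are for large $k$. Put $A=(1+\tau)/(1-\tau)$ and
$$E_k=s_k+h_kD_k+Ah_k\|\Delta^k\|^2.$$
Since $A-1\ge2h_k$ and $h_k\ge\theta_k$,
$$E_k\ge s_k+2\langle h_k\Delta^k,x^k-u^*\rangle+2\|h_k\Delta^k\|^2\ge\tfrac13\big(s_k+\|e^k\|^2\big).\tag{3.9}$$

We use three relations. First, $A-1-\tau=A\tau$ gives
$$\theta_k(1+\theta_k-A)\|\Delta^k\|^2\le-A\|e^k\|^2.$$
Second, $\nu_0=A\tau/(1-\tau)$ and $f^k=\Delta^{k+1}-e^k$ give
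$$A\|e^k\|^2+\nu_0\|f^k\|^2=A\tau\|\Delta^{k+1}\|^2+\frac A{1-\tau}\|e^k-\tau\Delta^{k+1}\|^2.$$
Third,
$$\tau p_k-h_{k+1}=\tau-(1-\tau)h_{k+1}\ge\tau-\theta_{k+1}\ge(\tau-\theta_{k+1})^2.$$

Set
$$J_k=\|e^k-\tau\Delta^{k+1}\|^2+\|e^{k+1}-\tau\Delta^{k+1}\|^2.$$
Then $\|e^k\|^2+\|f^k\|^2\le C(J_k+\|\Delta^{k+1}\|^2)$. Combining the three relations with (3.6) and (3.8), we get
$$E_{k+1}-E_k\le-J_k-(\nu-\nu_0)\|f^k\|^2-\alpha_ks_k+C\alpha_k\varepsilon_k+C\alpha_k^{3/4}\big(J_k+\|\Delta^{k+1}\|^2\big).\tag{3.10}$$

In each of the two cases, we construct $V_k$ with $s_k/4\le V_k\le C(s_k+\|\Delta^k\|^2)$ and
$$V_{k+1}-V_k\le-\tfrac12\alpha_k\big(s_k+\|\Delta^{k+1}\|^2\big)+C\alpha_k\varepsilon_k.\tag{3.11}$$

*Case $\nu>\nu_0$.* The identity $(1-\tau)\Delta^{k+1}=f^k+(e^k-\tau\Delta^{k+1})$ shows that
$$J_k+(\nu-\nu_0)\|f^k\|^2\ge c\big(J_k+\|\Delta^{k+1}\|^2\big).$$
Hence $V_k=E_k$ has the required properties.

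*Case $\nu=\nu_0$.* Put
$$\mu_k=\alpha_k^{2/3},\qquad Q_k=\langle e^k,x^k-u^*\rangle,\qquad V_k=E_k-\mu_{k-1}Q_k.$$
The bounds on $V_k$ follow from the definition of $E_k$, (3.9) and $|Q_k|\le s_k+\|e^k\|^2$. Moreover,
$$Q_{k+1}-Q_k=\langle e^{k+1},\Delta^{k+1}\rangle+\langle e^{k+1}-e^k,x^k-u^*\rangle\ge\frac\tau2\|\Delta^{k+1}\|^2-\frac{J_k}{2\tau}-\sqrt{2J_ks_k}.$$
We have $\mu_k\sqrt{2J_ks_k}\le J_k/4+2\mu_k^2s_k$, $\mu_k^2=o(\alpha_k)$ and $\alpha_k^{3/4}=o(\mu_k)$. Slow variation gives $|\mu_k-\mu_{k-1}|=O(\alpha_k^{7/6})=o(\alpha_k)$. Therefore (3.10) yields
$$V_{k+1}-V_k\le-\tfrac12J_k-\tfrac\tau4\mu_k\|\Delta^{k+1}\|^2-\tfrac12\alpha_ks_k+C\alpha_k\varepsilon_k,$$
which implies (3.11).

Finally, $V_{k+1}\le C(s_k+\|\Delta^{k+1}\|^2)$. Thus (3.11) gives $(1+c\alpha_k)V_{k+1}\le V_k+C\alpha_k\varepsilon_k$. By Lemma 2.2, $V_k\to0$, and so $s_k\to0$. ∎

**Lemma 3.4.** *If $\limsup\theta_k<1$ and $\eta_k^2=o(\alpha_k)$, then $s_k\to0$.*

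*Proof.* Put $U_k=s_k+\frac\nu4\|\Delta^k\|^2$ and $V_k=U_k+h_kD_k$. For large $k$,
$$\theta_k(1+\theta_k)\|\Delta^k\|^2\le2\eta_k\|\Delta^k\|,\qquad \|\Delta^{k+1}\|^2\le2\eta_k^2+2\|f^k\|^2.$$
Hence (3.7), (3.8) and Young's inequality give
$$\begin{aligned}
V_{k+1}-V_k&\le2p_k\eta_k\|\Delta^k\|-\tfrac\nu4\|\Delta^k\|^2-\alpha_ks_k+o(\alpha_k)\\
&\le-\tfrac\nu8\|\Delta^k\|^2-\alpha_ks_k+o(\alpha_k)\le-\alpha_kU_k+o(\alpha_k).
\end{aligned}$$
Also,
$$|V_k-U_k|\le p_k\eta_k\big(2\sqrt{s_k}+\|\Delta^k\|\big)\le\tfrac12U_k+o(1).$$
It follows that $V_{k+1}\le(1-\frac23\alpha_k)V_k+o(\alpha_k)$. Lemma 2.2 gives $\limsup V_k\le0$, and therefore $U_k\to0$. ∎

When $\theta_k$ approaches or exceeds $1$, the weights $h_k$ may be unbounded or infinite. In that case we add to $s_k$ a term that bounds the further growth of $s_k$ before the anchor stops the outward motion.

**Lemma 3.5.** *If $\{\alpha_k\}$ is slowly varying and $\eta_k(\eta_k+\sigma_k)=o(\alpha_k)$, then $s_k\to0$.*

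*Proof.* Fix $\varepsilon>0$, and put
$$N_k=(M_k)_+,\qquad\beta_k=\tfrac14\big(\nu\|f^k\|^2+\alpha_ks_k\big),\qquad V_k=s_k+\frac{8N_k^2}{\varepsilon\alpha_k}.$$
The $o(\cdot)$ terms below may depend on $\varepsilon$. The definition of $M_k$ gives
$$N_k\le\eta_k\big(2\sqrt{s_k}+\eta_k\big).\tag{3.12}$$

Consider first large indices $k$ with $s_k\ge\varepsilon$. Then $\beta_k\ge\varepsilon\alpha_k/4$, and (3.7) gives
$$D_{k+1}\le N_k-2\beta_k.\tag{3.13}$$
If $\theta_{k+1}>1$, then $\|\Delta^{k+1}\|\le\eta_{k+1}$, so $D_{k+1}\le\eta_{k+1}(2\sqrt{s_k}+\eta_{k+1})$. Hence, whatever the value of $\theta_{k+1}$, (3.5) gives $N_{k+1}\le(D_{k+1})_++\omega_k$, where
$$\omega_k=\sigma_{k+1}\eta_{k+1}\big(2\sqrt{s_k}+\eta_{k+1}\big)+(1+\tau_{k+1})\eta_{k+1}\big(\eta_k+\|f^k\|\big).$$
Since $\alpha_{k+1}/\alpha_k\to1$ and $s_k\ge\varepsilon$, the hypothesis implies $\omega_k=o(\sqrt{\alpha_k\beta_k})$. In particular, $\omega_k\le\beta_k$. By (3.13), $N_{k+1}\le\max\{N_k-\beta_k,\omega_k\}$, and so
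$$\frac{N_{k+1}^2}{\alpha_{k+1}}\le\frac{(N_k-\beta_k)_+^2}{\alpha_{k+1}}+o(\beta_k).\tag{3.14}$$

If $N_k\le\beta_k$, then (3.13) and (3.14) give $V_{k+1}-V_k\le-\beta_k+o(\beta_k)$.

If $N_k>\beta_k$, we use $(N_k-\beta_k)^2\le N_k(N_k-\beta_k)$ and $1/\alpha_{k+1}\le1/\alpha_k+C/\sqrt{\alpha_k}$. By (3.12), $N_k/\sqrt{\alpha_k}=o(s_k)$. Thus
$$\frac{(N_k-\beta_k)^2}{\alpha_{k+1}}\le\frac{N_k^2}{\alpha_k}-\frac{N_ks_k}4+\frac{CN_k^2}{\sqrt{\alpha_k}}\le\frac{N_k^2}{\alpha_k}-\frac{\varepsilon N_k}8.$$
Now (3.13) and (3.14) give $V_{k+1}-V_k\le-2\beta_k+o(\beta_k)$.

In both cases,
$$V_{k+1}\le V_k-\varepsilon\alpha_k/8\qquad\text{for all large $k$ with }s_k\ge\varepsilon.\tag{3.15}$$

If $k$ is large and $s_k<\varepsilon$, then (3.7) and (3.12) give $s_{k+1}\le\varepsilon+o(1)$. Applying (3.12) at $k+1$, we get $V_{k+1}\le2\varepsilon$. Such indices occur infinitely often, by (3.15), $V_k\ge0$ and $\sum\alpha_k=\infty$. Induction from one of them gives $s_k\le V_k\le2\varepsilon$ for all large $k$. Since $\varepsilon$ was arbitrary, $s_k\to0$. ∎

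**Theorem 3.1.** *Let the SVIP be admissible and let Assumption 3.1 hold. For any starting points, the sequence generated by Algorithm 3.1 converges strongly to $u^*=P_\Gamma(0)$ in each of the following cases:*

(a) *$\limsup\tau_k<\theta^*(\limsup\kappa_k)$, with $\eta_k\in(0,\infty]$ arbitrary;*

(b) *$\{\alpha_k\}$ is slowly varying, and for some $\kappa\in(0,2)$ we have $\kappa_k\le\kappa$ and $\tau_k\le\theta^*(\kappa)$ for all large $k$, with $\eta_k\in(0,\infty]$ arbitrary;*

(c) *$\limsup\tau_k<1$ and $\eta_k^2/\alpha_k\to0$;*

(d) *$\{\alpha_k\}$ is slowly varying and (1.5) holds;*

(e) *$\eta_k/\alpha_k\to0$.*

*Proof.* In case (a), choose $\kappa\in(\limsup\kappa_k,2)$ and $\tau$ with $\limsup\tau_k<\tau<\theta^*(\kappa)$. Lemma 3.3 applies with $\nu=2/\kappa-1>\nu_0$. In case (b), it applies with $\tau=\theta^*(\kappa)$ and $\nu=\nu_0$. Cases (c) and (d) are Lemmas 3.4 and 3.5.

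In case (e), $M_k\le\eta_k(2\sqrt{s_k}+\eta_k)\le o(\alpha_k)(1+s_k)$. Then (3.7) gives $s_{k+1}\le(1-\alpha_k/2)s_k+o(\alpha_k)$, and Lemma 2.2 applies. ∎

**Remark 3.2.** Case (e) recovers [8, Theorem 3.2]. All five cases hold for any iteration $x^{k+1}=w^k-g^k$ that has the two properties in Lemma 3.1, for a nonempty closed convex set $\Gamma$ and with $\limsup\kappa_k<2$. This includes the version of Algorithm 3.1 with finitely many output sets, for which the proof of Lemma 3.1 is unchanged.

### 3.3. Necessity of the Conditions

Each of the two terms in (1.5) corresponds to a way in which the algorithm can fail. We begin with the term $\eta_k^2$.

Above the threshold $\theta^*$, inertia makes a slow rotation unstable. This use of rotations is familiar from inertial dynamics; see [4]. We couple the rotation to a third coordinate along which the solution set extends. An oscillation of size $\eta_k$ then produces a drift of size $\eta_k^2$ in that coordinate, which competes with the anchor.

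**Proposition 3.1.** *Let Assumption 3.1 hold, with $\tau_k>0$ and $\eta_k<\infty$ for all $k$. Suppose that $\kappa_k\to\kappa$, $\tau_k\to\tau\in(\theta^*(\kappa),1]$, and*
$$\eta_{k+1}/\eta_k\to1,\qquad\sigma_k=o(\eta_k),\qquad\alpha_k=O(\eta_k^2).$$
*Then there are an admissible SVIP with $H_j=C_j=\mathbb R^3$ and $F=I$, and starting points, for which $x^k\not\to u^*$.*

*Proof.* **Step 1: the problem.** Write $x=(\zeta,z)\in\mathbb C\times\mathbb R$, and let $P$ be the projection onto the closed unit ball. For small $t>0$, define
$$G(x)=(-it\zeta,0)+t^3\big(P(\zeta,z+2)-(0,1)\big).$$
This operator is monotone and $2t$-Lipschitz continuous. With $R(x)=\max\{1,\|(\zeta,z+2)\|\}$, it has the form
$$G(x)=\big(\chi(x)\zeta,\,-t^3\psi(x)\big),\qquad\chi(x)=-it+\frac{t^3}{R(x)},\qquad\psi(x)=1-\frac{z+2}{R(x)}.$$
As $x\to0$,
$$\chi(x)\to\chi_0:=-it+t^3/2,\qquad\psi(x)=\big(\tfrac18+o(1)\big)|\zeta|^2.\tag{3.16}$$
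Put $\Lambda_j=\lambda_1+\sum_k\rho_{j,k}$ and $B_j=G/\Lambda_j$. Then $\Gamma=\{0\}\times[-1,\infty)$ and $u^*=0$.

Take $2t\le\inf_{j,k}a_{j,k}$. The quotient in the step-size rule is then at least $\Lambda_j$, so $\lambda_{j,k+1}=\lambda_{j,k}+\rho_{j,k}$ for every $k$. Thus $\ell_{j,k}:=\lambda_{j,k}/\Lambda_j\in(0,1]$ does not depend on the orbit and tends to $1$. With $\kappa_{j,k}=\phi_k\xi_jb_{j,k}c_{j,k}$, the algorithm gives
$$y_j^k=w^k-\ell_{j,k}G(w^k),\qquad g^k=\sum_{j=0}^1\kappa_{j,k}\ell_{j,k}\pi_{j,k}G(y_j^k),\tag{3.17}$$
where
$$\pi_{j,k}=\frac{\langle G(w^k),G(y_j^k)\rangle}{\|G(y_j^k)\|^2}=1+O(t).$$
Here we used $\|G(y_j^k)-G(w^k)\|\le2t\|G(w^k)\|$, and we set $\pi_{j,k}=1$ if $G(w^k)=0$. The constants in our expansions in $t$ do not depend on $k$ or on the orbit.

Write $x^k=(\zeta_k,z_k)$, and let $\zeta(w^k)$ be the first component of $w^k$. By (3.17),
$$\zeta_{k+1}=m_k\zeta(w^k),\qquad m_k=1-\sum_j\kappa_{j,k}\ell_{j,k}\pi_{j,k}\,\chi(y_j^k)\big(1-\ell_{j,k}\chi(w^k)\big).$$
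We have $m_k=1+O(t)$ for all $k$. There is also an index $K=K(t)$, independent of the orbit, such that
$$m_k=1+i\kappa t+O(t^2),\qquad\alpha_k\le t^2,\qquad\tau_k\le2\qquad(k\ge K).\tag{3.18}$$

By (3.16), as $w^k\to0$ with $\zeta(w^k)\ne0$, we have $m_k-\widehat m_k\to0$ uniformly in $k$, where
$$\widehat m_k=1-\sum_j\kappa_{j,k}\ell_{j,k}\chi_0(1-\ell_{j,k}\chi_0)\operatorname{Re}\frac1{1-\ell_{j,k}\chi_0}.$$
For small $t$, all $\widehat m_k$ are nonzero. As $k\to\infty$, they converge to a number
$$m=1+i\kappa t-\kappa t^2+O(t^3).$$

**Step 2: an unstable root.** We claim that, for small $t$, the equation
$$r=m(1+\tau-\tau/r)\tag{3.19}$$
has a root with $|r|>1$. If $\tau=1$, its roots are $1\pm\sqrt{i\kappa t}+O(t)$, and the claim follows.

If $\tau<1$, one root is $r=1+i\kappa t/(1-\tau)+O(t^2)$. Taking squared moduli in (3.19) gives
$$|r|^2=|m|^2\big(1+\tau(1-|r|^{-2})+\tau(1+\tau)|1-1/r|^2\big).$$
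Since $|m|^2=1-\kappa(2-\kappa)t^2+O(t^3)$ and $|r|^2-1=O(t^2)$, we obtain
$$(1-\tau)(|r|^2-1)=\kappa^2t^2\Big[\frac{\tau(1+\tau)}{(1-\tau)^2}-\Big(\frac2\kappa-1\Big)\Big]+O(t^3).$$
The bracket is positive because $\tau>\theta^*(\kappa)$. This proves the claim.

**Step 3: an invariant disc.** Put $L(q)=\operatorname{Re}q+\operatorname{Im}q$ and
$$\mathbb D=\{q\in\mathbb C\mid |q|^2\le L(q)\}.$$
This is the closed disc with centre $(1+i)/2$ and radius $1/\sqrt2$. A direct calculation shows that $L(r)>1$ implies $1-1/r\in\operatorname{int}\mathbb D$ and $|r|>1/\sqrt2$.

If $\zeta_k\ne0$, set $q_k=1-\zeta_{k-1}/\zeta_k$. Then
$$\zeta_{k+1}/\zeta_k=m_k(1-\alpha_k+\theta_kq_k).$$
For $k\ge K$ and $q_k\in\mathbb D$, (3.18) gives
$$L(\zeta_{k+1}/\zeta_k)\ge1+\kappa t+\theta_k\big(|q_k|^2-\sqrt2\,\kappa t|q_k|\big)-O(t^2)\ge1+\kappa t-O(t^2)>1$$
if $t$ is small. Hence, if $\zeta_K\ne0$ and $q_K\in\mathbb D$, then
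$$q_k\in\mathbb D,\qquad0<|\zeta_k|/\sqrt2\le|\zeta_{k+1}|\le C|\zeta_k|\qquad(k\ge K).\tag{3.20}$$
The same calculation shows that $\Phi(q)=1-1/(m(1+\tau q))$ maps $\mathbb D$ into its interior. We now fix $t$ small enough for all the preceding statements.

Let $q_*$ be the fixed point given by Lemma 2.3. Then $r_*=1/(1-q_*)$ solves (3.19), and $\Phi'(q_*)=m\tau/r_*^2$. The product of the two roots of (3.19) is $m\tau$, so $r_*$ is the root of larger modulus. By Step 2, $|r_*|>1$.

The numbers $|m(1+\tau\Phi^l(q))|$ are at least $1/\sqrt2$ and tend to $|r_*|$ as $l\to\infty$, uniformly on $\mathbb D$. We can therefore fix $n$ such that
$$\prod_{l=0}^{n-1}\big|m(1+\tau\Phi^l(q))\big|\ge4\qquad(q\in\mathbb D).\tag{3.21}$$

**Step 4: the starting points.** Since $\widehat m_k\tau_k\ne0$, the recurrence
$$\widehat\zeta_{k+1}=\widehat m_k\big((1-\alpha_k+\tau_k)\widehat\zeta_k-\tau_k\widehat\zeta_{k-1}\big)$$
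can be solved backwards from $\widehat\zeta_K=1$ and $\widehat\zeta_{K-1}=(1-i)/2$. Start the algorithm at $x^0=(\varepsilon\widehat\zeta_0,0)$ and $x^1=(\varepsilon\widehat\zeta_1,0)$.

As $\varepsilon\downarrow0$, induction over $k\le K$ gives $x^k=O(\varepsilon)$, $\theta_k=\tau_k$ and $\zeta_k/\varepsilon\to\widehat\zeta_k$. Thus $q_K$ tends to the centre of $\mathbb D$. Fix $\varepsilon$ so small that $\zeta_K\ne0$ and $q_K\in\mathbb D$. Then (3.20) holds.

Suppose, for a contradiction, that this orbit converges to $0$.

**Step 5: the oscillation persists.** We have $w^k\to0$ and $m_k\to m$. By (3.16), (3.17) and (3.20), for large $k$,
$$\|g^k\|\le C|\zeta_k|,\qquad\text{the last component of }-g^k\text{ is at least }c|\zeta_k|^2.\tag{3.22}$$
By (3.20), (3.21) and uniform continuity, there is $\delta>0$ such that, for large $k$,
$$|\theta_l-\tau|\le\delta\ \text{ for }k<l\le k+n\quad\Longrightarrow\quad|\zeta_{k+n+1}|\ge2|\zeta_k|.\tag{3.23}$$

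Put $Y_k=|\zeta_k|/\eta_k>0$. Since $\alpha_k\le\sqrt{\alpha_k}=O(\eta_k)$,
$$\|\Delta^{k+1}\|\le\eta_k+\alpha_k\|x^k\|+\|g^k\|\le\eta_k\big(1+o(1)+CY_k\big).$$
Recall that $\eta_{k+1}/\eta_k\to1$ and $\tau_k\to\tau\le1$. By (1.2), there is therefore $\delta_1>0$ such that, for large $k$, the inequality $Y_k\le\delta_1$ implies $|\theta_{k+1}-\tau|\le\delta$.

By (3.20), $Y_k/2\le Y_{k+1}\le CY_k$ for large $k$. Choose $\delta_2>0$ so small that $Y_k\le\delta_2$ forces $Y_k,\dots,Y_{k+n-1}\le\delta_1$. If $Y_k\le\delta_2$, then (3.23) gives $Y_{k+n+1}\ge Y_k$. Otherwise, $Y_{k+n+1}\ge2^{-n-1}\delta_2$. Hence $\liminf Y_k>0$.

**Step 6: the drift.** Put $\gamma_k=z_k-z_{k-1}$. By (3.22) and Step 5, for large $k$,
$$\gamma_{k+1}\ge\theta_k\gamma_k-\alpha_k|z_k|+c\eta_k^2.$$
If $\theta_k>1$, then $|\gamma_k|\le\eta_k$. Hence in all cases $\theta_k\gamma_k\ge\min\{\gamma_k,0\}-\sigma_k\eta_k$. Both $\sigma_k\eta_k$ and $\alpha_k|z_k|$ are $o(\eta_k^2)$, and $\alpha_k=O(\eta_k^2)$. Thus, for large $k$,
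$$\gamma_{k+1}\ge\min\{\gamma_k,0\}+c\alpha_k.$$
Since $\sum\alpha_k=\infty$, we have $\gamma_k\ge0$ at some large index. From that index on, $\gamma_{k+1}\ge c\alpha_k$. Hence $z_k\to\infty$, contradicting $x^k\to0$. ∎

The term $\sigma_k\eta_k$ in (1.5) is needed already on the real line.

**Proposition 3.2.** *Let Assumption 3.1 hold, with $\tau_k>0$ and $\eta_k<\infty$ for all $k$. Suppose that $\{\eta_k\}$ is eventually nonincreasing, $\{(1+\tau_k)/\alpha_k\}$ is eventually nondecreasing, and*
$$\alpha_{k+1}/\alpha_k\to1,\qquad\alpha_k=O(\sigma_k\eta_k).$$
*Take $H_j=C_j=\mathbb R$, $B_j=0$ and $F=I$. Then $x^k\not\to u^*=0$ whenever $(x^0,x^1)\ne(0,0)$.*

*Proof.* Here $g^k=0$, so $\Delta^{k+1}=e^k-\alpha_kx^k$. Since $\theta_k>0$, no two consecutive iterates both vanish. The hypotheses imply $\tau_k>1$ for large $k$ and $\sum\eta_k=\infty$. Suppose that $x^k\to0$.

For large $k$, we then have $\alpha_k|x^k|\le\sigma_{k+1}\eta_k/\tau_{k+1}$. If $|e^k|=\eta_k$ at such an index, then $\Delta^{k+1}$ has the sign of $e^k$, and
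$$\tau_{k+1}|\Delta^{k+1}|\ge(\tau_{k+1}-\sigma_{k+1})\eta_k=\eta_k\ge\eta_{k+1}.$$
Thus $|e^{k+1}|=\eta_{k+1}$, and the sign is unchanged. By induction, all later increments $\Delta^{l+1}$ have one sign and size at least $c\eta_l$. This contradicts convergence. Hence $\theta_k=\tau_k$ for all large $k$.

Put $A_k=(1+\tau_k)/(2\alpha_k)$ and
$$W_k=x^kx^{k-1}+A_{k-1}|\Delta^k|^2=\tfrac14(x^k+x^{k-1})^2+\big(A_{k-1}-\tfrac14\big)|\Delta^k|^2>0.$$
For large $k$, substituting $\alpha_kx^k=\tau_k\Delta^k-\Delta^{k+1}$ gives
$$W_{k+1}-W_k=\frac{\sigma_k}{2\alpha_k}(\Delta^k+\Delta^{k+1})^2+(A_k-A_{k-1})|\Delta^k|^2\ge0.$$
Since $x^k\to0$, it follows that $|\Delta^k|\ge c\sqrt{\alpha_k}$ for large $k$. Then $\Delta^{k+1}=\tau_k\Delta^k-\alpha_kx^k$ has the sign of $\Delta^k$. As $\sum\sqrt{\alpha_k}=\infty$, this again contradicts convergence. ∎

To combine the results into an equivalence, we exclude parameter sequences that alternate between the different regimes.

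**Assumption 3.2** (regular parameters).

- **(R1)** $\{\alpha_k\}$ is slowly varying, $\tau_k>0$, $\tau_k\to\tau$ and $\kappa_k\to\kappa$.
- **(R2)** $\{\eta_k\}$ is finite and eventually nonincreasing, $\eta_{k+1}/\eta_k\to1$, and $\{(1+\tau_k)/\alpha_k\}$ is eventually nondecreasing.
- **(R3)** The sequences $\eta_k^2/\alpha_k$ and $\sigma_k\eta_k/\alpha_k$ have limits in $[0,\infty]$.
- **(R4)** If $\tau=\theta^*(\kappa)$, then $\tau_k\le\tau$ and $\kappa_k\le\kappa$ for all large $k$.

**Theorem 3.2.** *Under Assumptions 3.1 and 3.2, the following statements are equivalent.*

(i) *For every admissible SVIP and all starting points, Algorithm 3.1 converges strongly to the minimum-norm solution.*

(ii) *The same holds for every admissible SVIP with $H_j=C_j=\mathbb R^d$, $d\le3$, and $F=I$.*

(iii) *$\tau\le\theta^*(\kappa)$, or $\eta_k\big(\eta_k+(\tau_k-1)_+\big)/\alpha_k\to0$.*

*Proof.* Parts (a), (b) and (d) of Theorem 3.1 show that (iii) implies (i). Clearly (i) implies (ii).

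Suppose that (iii) fails. Then $\tau>\theta^*(\kappa)$, and at least one limit in (R3) is positive. If $\lim\sigma_k\eta_k/\alpha_k>0$, Proposition 3.2 shows that (ii) fails.

Otherwise, $\sigma_k\eta_k/\alpha_k\to0$ and $\lim\eta_k^2/\alpha_k>0$. Hence $\sigma_k=o(\eta_k)$ and $\alpha_k=O(\eta_k^2)$. Since $\{\eta_k\}$ is bounded, $\sigma_k\to0$, so $\tau\le1$. Proposition 3.1 now shows that (ii) fails. ∎

## 4. Application

Consider the time-dependent two-city traffic model of [8, Section 4]. City $j$ has $n_j$ routes, and its route flows belong to $H_j=L^2([0,T];\mathbb R^{n_j})$. Capacity bounds and demand equations define a nonempty closed convex set $C_j\subset H_j$. A bounded linear operator $F:H_0\to H_1$ couples the cities.

Let $\mathcal A_j$ be the link–route incidence matrix, and let $\mathcal T_j$ apply each link's cost function to the flow on that link. The route costs are
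$$(B_jx)(t)=\mathcal A_j^{\top}\mathcal T_j\big(\mathcal A_jx(t)\big),$$
and the coupled equilibria form the set $\Gamma$ in (1.1).

**Corollary 4.1.** *Suppose that every link cost is nondecreasing and Lipschitz continuous on $\mathbb R$, and that a coupled equilibrium exists. Under Assumption 3.1 and any one of conditions (a)–(e) of Theorem 3.1, Algorithm 3.1 converges in $L^2$ to the coupled equilibrium of minimum norm.*

*Proof.* Each $B_j$ is a Lipschitz continuous map of $H_j$ into itself, and
$$\langle B_jx-B_jy,x-y\rangle=\int_0^T\big\langle\mathcal T_j(\mathcal A_jx)-\mathcal T_j(\mathcal A_jy),\,\mathcal A_jx-\mathcal A_jy\big\rangle\,dt\ge0.$$
The SVIP is therefore admissible, and Theorem 3.1 applies. ∎

## 5. Illustrations

In the following examples, *convergence* means statement (i) of Theorem 3.2.

**Example 5.1.** Let Assumption 3.1 hold with $\tau_k\equiv\tau>0$ and $\kappa_k\equiv\kappa$. Take $\alpha_k=(k+1)^{-p}$ and $\eta_k=\eta k^{-q}$, where $0<p\le1$, $\eta>0$ and $q\ge0$. Assumption 3.2 holds, and Theorem 3.2 gives the following ranges.

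| Inertial bound | Condition (1.3) | Exact condition for convergence |
|---|---|---|
| $\tau\le\theta^*(\kappa)$ | $q>p$ | none |
| $\theta^*(\kappa)<\tau\le1$ | $q>p$ | $q>p/2$ |
| $\tau>1$ | $q>p$ | $q>p$ |

In the last two rows, convergence fails at the boundary exponent, however small the factor $\eta$ is.

**Example 5.2.** The default parameters of [8] have $\alpha_k=1/(k+1)$, $\tau_k=k/(k+1)$ and
$$\kappa_k\to\tfrac12\cdot1.96\cdot0.95=0.931,\qquad\theta^*(0.931)\approx0.354.$$
For $\eta_k=(5k+1)^{-q}$ with $q\ge0$, convergence holds exactly when $q>1/2$. The value used in [8] is $q=1.01$.

For the two-phase sequence in [8, Example 5.1], $\alpha_k\sim k^{-3/4}$. The exact range is then $q>3/8$, whereas (1.3) requires $q>3/4$.

With either choice of $\alpha_k$, truncation can be omitted if $\{\tau_k\}$ is replaced by any nonnegative sequence with $\limsup\tau_k\le0.35$.

## 6. Conclusion

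For solvable monotone Lipschitz split variational inequalities and regular parameters, Theorem 3.2 gives the exact inertial condition under which the algorithm of [8] always converges strongly to the minimum-norm solution. No truncation is needed when $\lim\tau_k\le\theta^*(\kappa)$, and condition (1.5) is necessary and sufficient above that threshold. The sufficient conditions (a) and (c) of Theorem 3.1 need no regularity beyond Assumption 3.1. These results concern convergence and the identity of the limit. They do not assert that more inertia gives a faster rate.
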